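\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nstat}{n_{\rm stat}}
\newcommand{\npoly}{n_{\rm poly}}

\title{Private Data Release for High-Dimensional Knockoffs:\\ Optimal Sample Sizes and a Computational Gap}
\author{Claude}
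\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curator wants to publish one $(\epsilon,\delta)$-differentially private matrix from which analysts can fit any sparse regression. We determine how many records this takes, up to logarithmic factors. For $d$ sub-Gaussian variables, preserving all $s$-sparse quadratic forms to accuracy $\alpha$ takes $\epsilon^{-1}\min\{s\sqrt d/\alpha^2,\ d\sqrt s/\alpha\}$ records. For polynomial-time mechanisms the answer is $\epsilon^{-1}\min\{s^{3/2}\sqrt d/\alpha^2,\ d\sqrt s/\alpha\}$, where the lower bound assumes the planted clique hypothesis and polynomially small $\alpha$. Without privacy one can simply publish the data, so this gap is created by privacy.

The usual Johnson--Lindenstrauss release is therefore optimal among efficient mechanisms when $s\gtrsim\alpha\sqrt d$. For smaller $s$ we obtain an optimal mechanism by replacing its ridge with a maximum-entropy correction. Model-X knockoffs run on the new release control the false discovery rate in finite samples. In a linear model with $p$ features and $s_0$ coefficients of size $s_0^{-1/2}$, their power tends to one with $\tO(s_0^{3/2}\sqrt p/\epsilon)$ records, which can be far fewer than $p$.
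\end{abstract}

\section{Introduction}

\subsection{Private FDR Control from Released Data}
Many datasets in which one would like to select variables, such as biobanks and health records, cannot be shared in raw form. An analysis of such data needs two guarantees. The selected set should contain few irrelevant variables, as measured by the False Discovery Rate (FDR). The published results should also reveal little about any one person, as measured by differential privacy \citep{dmns}. Model-X knockoffs \citep{bc,cfjl} give the first guarantee without a model for the response.

Most methods that give both guarantees perturb the output of one analysis. \citet{dsz} do this for $p$-values and \citet{cfg} for knockoff statistics. \citet{gucai} find minimax rates for private support recovery. The dimension enters these results only through logarithms, but each new analysis spends more of the privacy budget.

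\citet{tj} proposed releasing the data instead. They append the knockoffs to the data and apply the private Johnson--Lindenstrauss Transform (JLT) of \citet{bbds} and \citet{sheffet}. The result is an ordinary data matrix that can be reused freely, and the knockoff filter remains valid on it. The cost is a ridge. With $n$ records, $d$ columns and $r$ released rows, the JLT adds a multiple of the identity of order $d\sqrt r/(n\epsilon)$ to the normalized Gram matrix. Accordingly, their examples with $p$ features have either $n\approx p^3$ and $\epsilon=1$, or $n=p$ and $\epsilon\approx p^{3/4}$.

This leaves two questions. How many records does a reusable release need for high-dimensional regression? And is random projection the best way to produce one?

\subsection{What a Release Has to Preserve}
Let $G$ be the normalized Gram matrix. If column $j$ is regressed on $s-1$ other columns with coefficients $\theta$, the mean squared residual is $v^\top Gv$, where $v=e_j-\theta$ is $s$-sparse. A release thus reproduces all sparse least-squares objectives when it preserves all sparse quadratic forms. We take this restricted isometry property, with accuracy $\alpha$, as our criterion.

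Two kinds of efficient method apply. The JLT and the Gaussian mechanism \citep{dttz} succeed with $\tO(d\sqrt s/(\alpha\epsilon))$ records. Alternatively, one can release every entry of $G$ to accuracy $\alpha/s$. The algorithm of \citet{dnt} for two-way marginals does this with $\tO(s^2\sqrt d/(\alpha^2\epsilon))$ records; see \citet{css} for marginals under pure privacy. Iterative query release \citep{hr,gru} also applies, but must search over exponentially many directions.

A related problem is to estimate, in operator norm, a covariance matrix that is itself sparse \citep{kpst,zhang}. Here the covariance may be dense, and only the analyst's models are sparse.

\subsection{Computational Barriers}
Privacy is known to make some tasks computationally hard. \citet{uv} proved that private Boolean synthetic data preserving two-way marginals are hard to generate. That obstacle disappears when the output can be a real matrix. \citet{gh} found a gap for private sparse mean estimation at very high confidence levels, where privacy implies robustness.

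Outside privacy, the planted clique hypothesis implies that it is hard to detect a sparse principal component \citep{br} or to certify restricted isometry \citep{wbp}. These results do not apply directly to our problem. A release need not find or certify anything, and the JLT preserves every sparse direction without knowing which ones matter. We show that every efficient release must share one feature of the JLT: it must respond linearly to small random changes in the covariance. This response has a privacy cost that can be computed.

\subsection{Our Contribution and Overview}
The table shows the required value of $n\epsilon$, up to logarithmic factors.

\begin{center}
\begin{tabular}{lccc}
\toprule
& $s\le\alpha\sqrt d$ & $\alpha\sqrt d\le s\le\alpha^2d$ & $s\ge\alpha^2d$\\
\midrule
Optimal, unlimited computation & $s\sqrt d/\alpha^2$ & $s\sqrt d/\alpha^2$ & $d\sqrt s/\alpha$\\
Optimal, polynomial time & $s^{3/2}\sqrt d/\alpha^2$ & $d\sqrt s/\alpha$ & $d\sqrt s/\alpha$\\
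Achieved by the JLT with a ridge & $d\sqrt s/\alpha$ & $d\sqrt s/\alpha$ & $d\sqrt s/\alpha$\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}
\item We prove matching upper and lower bounds for the first two rows (Theorems~\ref{thm:stat} and~\ref{thm:poly}). Only the lower bound in the second row is conditional. The gap between the rows can be nearly $d^{1/4}$.
\item We give a maximum-entropy version of the JLT that attains the rate $s^{3/2}\sqrt d/\alpha^2$. For $1\ll s\ll\alpha\sqrt d$ this improves on both efficient bounds above. At $s=d^{1/3}$ and constant $\alpha$, it lowers the sample size from $d^{7/6}$ to $d$.
\item We show that knockoffs on this release control the FDR in finite samples (Theorem~\ref{thm:fdr}). Their power can tend to one with constant $\epsilon$ and $n\ll p$, also for correlated designs (Theorem~\ref{thm:power}).
\item We show that the factor $\sqrt d$ is needed for selection itself, in any output format, if the analyst may choose the regression after the release (Theorem~\ref{thm:select}).
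\end{itemize}

Section~\ref{sec:prelim} gives definitions, and Section~\ref{sec:method} describes the mechanism. Section~\ref{sec:utility} treats its accuracy and power. Section~\ref{sec:opt} states the optimality results. Proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}
\textbf{Notation.} For a matrix $E$, we write $|E|_\infty$ for its largest absolute entry, $\|E\|_2$ for its operator norm and $\|E\|_F$ for its Frobenius norm. For symmetric $E$, let
\[
\|E\|_{(s)}=\max\{|v^\top Ev|:\ \|v\|_2=1,\ \|v\|_0\le s\}.
\]
The letters $c,C$ denote positive constants that may change from line to line. The notation $\tO$ hides powers of $\log(d/(\epsilon\delta))$.

\subsection{FDR Control and Model-X Knockoffs}
We observe $n$ independent copies of $(x,y)\in\R^p\times\R$, collected in $X\in\R^{n\times p}$ and $y\in\R^n$. Feature $j$ is null if $x_j$ is independent of $y$ given $x_{-j}$. Let $S_0$ be the set of non-null features and $s_0=|S_0|$. For a selected set $\widehat S$,
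\[
{\rm FDR}=\E\,\frac{|\widehat S\setminus S_0|}{|\widehat S|\vee1},\qquad {\rm Power}=\frac{|\widehat S\cap S_0|}{s_0}.
\]
A knockoff $\tilde x$ is drawn from $x$ alone, so that swapping any set of pairs $(x_j,\tilde x_j)$ preserves the law of $(x,\tilde x)$. A vector of statistics $(W_1,\dots,W_p)$ has the \emph{flip-sign property} if swapping column $j$ with its knockoff negates $W_j$ and leaves the other entries unchanged. The knockoff filter at level $q$ selects $\widehat S=\{j:W_j\ge\hat t\}$, where
\begin{equation}\label{eq:filter}
\hat t=\min\Big\{t\in\{|W_j|\}_{j\le p}\setminus\{0\}:\ \frac{1+|\{j:W_j\le-t\}|}{1\vee|\{j:W_j\ge t\}|}\le q\Big\},\qquad \min\emptyset=\infty.
\end{equation}

\subsection{Differential Privacy and Faithful Releases}
\begin{definition}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Prob(\mathcal M(A)\in F)\le e^\epsilon\Prob(\mathcal M(A')\in F)+\delta$ for every event $F$ and all $A,A'\in\R^{n\times d}$ that differ in one row.
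\end{definition}

Let $\mathcal P_d$ be the set of laws of $a\in\R^d$ such that $\E\exp(\langle a,v\rangle^2/4)\le2$ for all unit vectors $v$. We write $\Sigma=\E aa^\top$ and note that $\Sigma\preceq3I$. This class contains $\mcN(0,\Sigma)$ whenever $\Sigma\preceq\frac32I$.

\begin{definition}\label{def:faithful}
A mechanism that outputs a symmetric matrix $M\in\R^{d\times d}$ is \emph{$(s,\alpha)$-faithful} if, whenever its $n$ input rows are i.i.d.\ from a law in $\mathcal P_d$,
\[
\Prob\big(\|M-\Sigma\|_{(s)}>\alpha\big)\le d^{-2}.
\]
\end{definition}

We do not require $M$ to be positive semi-definite. The definition covers noisy Gram matrices, and it covers sketches and synthetic datasets through their Gram matrices. Privacy is always required for all inputs.

\subsection{Planted Clique}
Let $\mathcal G(N)$ be the uniformly random graph on $N$ vertices. Let $\mathcal G(N,k)$ be this graph with a clique added on $k$ random vertices. We use the standard hypothesis; see \citet{br,mw}.

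\begin{hypothesis}\label{hyp:pc}
Fix $\gamma>0$. Along any sequence with $N\to\infty$ and $k\le N^{1/2-\gamma}$, no sequence of randomized polynomial-time tests distinguishes $\mathcal G(N)$ from $\mathcal G(N,k)$ with both error probabilities tending to zero.
\end{hypothesis}

Throughout, real arithmetic, standard linear algebra and Gaussian sampling are treated as exact.

\section{Methodology}\label{sec:method}

\subsection{Maximum-Entropy JL Privatization}
Up to scaling, the JLT releases $r$ independent Gaussian vectors whose covariance is $G$ plus a ridge. The ridge is there to make this covariance stable under a change of one record. The relevant distance between positive definite matrices is
\[
\dist(\Lambda,\Lambda')=\|\log(\Lambda^{-1/2}\Lambda'\Lambda^{-1/2})\|_F .
\]
We obtain stability more cheaply by allowing every entry of $G$ to move a little, in whichever direction most increases the Gaussian entropy. For $\tau>0$, define the smoothed maximum
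\[
h_\tau(E)=\tau\log\sum_{j,k=1}^d\big(e^{E_{jk}/\tau}+e^{-E_{jk}/\tau}\big).
\]

\begin{algo}[Maximum-entropy JLT]\label{alg}
\textbf{Input:} $A\in\R^{n\times d}$, a clipping level $B$, parameters $\epsilon\in(0,1]$ and $\delta\in(0,1/e)$, and an integer $r\ge\log(1/\delta)$.
\begin{enumerate}
\item Clip the entries of $A$ to $[-B,B]$, and let $G=A^\top A/n$.
\item Set $\ell=\log(2d^2)$ and
\[
\eta=\frac{12B^2\sqrt{rd\,\ell\log(1/\delta)}}{n\epsilon},\qquad \tau=\frac{\eta}{2\ell},\qquad \kappa=\frac{\eta}{2d}.
\]
\item Compute $\Lambda(G)=\arg\min_{\Lambda\succ0}\ \{h_\tau(\Lambda-G)-\kappa\log\det\Lambda\}$.
\item Draw $R\in\R^{r\times d}$ with i.i.d.\ $\mcN(0,1/r)$ entries. \textbf{Return} $A^*=R\,\Lambda(G)^{1/2}$.
\end{enumerate}
\end{algo}

Step 3 is a smoothed form of the dual of the graphical Lasso \citep{bed}. \citet{ffmms} use maximum entropy to complete a covariance matrix from entries that have already been privatized. Here it is the source of the privacy guarantee, through the following lemma. The proof is in Appendix~\ref{pf:stable}.

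\begin{lemma}\label{lem:stable}
The minimizer $\Lambda(G)$ exists and is unique. For all $G,G'\succeq0$,
\[
|\Lambda(G)-G|_\infty\le\eta,\qquad \dist(\Lambda(G),\Lambda(G'))\le\frac{\sqrt{d\ell}}{\eta}\,|G-G'|_\infty .
\]
\end{lemma}

The distortion $\eta$ is of order $\sqrt{dr}/(n\epsilon)$, whereas the ridge is of order $d\sqrt r/(n\epsilon)$.

\subsection{Privacy}
Gaussian samples hide small relative changes in their covariance. This principle is due to \citet{bbds}, and forms of it in Frobenius norm appear in \citet{aktvz} and \citet{bhs}. We use the following version.

\begin{lemma}\label{lem:sample}
Let $\epsilon,\delta,r,R$ be as in Algorithm~\ref{alg}. If $\dist(\Lambda,\Lambda')\le\epsilon/(5\sqrt{r\log(1/\delta)})$, then $\Prob(R\Lambda^{1/2}\in F)\le e^\epsilon\Prob(R\Lambda'^{1/2}\in F)+\delta$ for every event $F$.
\end{lemma}

\begin{theorem}[Privacy]\label{thm:privacy}
Algorithm~\ref{alg} is $(\epsilon,\delta)$-differentially private and can be implemented in polynomial time. When applied to $A=[X\ \tX\ y]$, it is $(\epsilon,\delta)$-differentially private as a function of $(X,y)$.
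\end{theorem}

Both statements are proved in Appendix~\ref{pf:privacy}.

\subsection{FDR Control}
Algorithm~\ref{alg} treats all columns alike, so the release inherits the symmetry of the knockoffs.

\begin{theorem}[FDR control]\label{thm:fdr}
Let $A^*=[X^*\ \tX^*\ y^*]$ be the output on $A=[X\ \tX\ y]$. For any statistics $W(A^*)$ with the flip-sign property, the filter~\eqref{eq:filter} has ${\rm FDR}\le q$. This holds for all $n$ and $p$ and every law of $(x,y)$.
\end{theorem}

The proof is in Appendix~\ref{pf:fdr}.

\section{Analysis of Accuracy and Power}\label{sec:utility}

\subsection{Restricted Isometry}
Our first accuracy result holds for every bounded dataset. It is proved in Appendix~\ref{pf:rip}.

\begin{theorem}\label{thm:rip}
Suppose that $|A|_\infty\le B$, $\alpha\in(0,1]$ and $r\ge Cs\log d/\alpha^2$. With probability at least $1-d^{-4}$, all $s$-sparse vectors $v$ satisfy
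\[
\big|\,\|A^*v\|_2^2-v^\top Gv\,\big|\le\alpha\,v^\top Gv+2\eta\|v\|_1^2 .
\]
\end{theorem}

\subsection{Power Analysis}
We use the Lasso coefficient difference $W_j=|\hat\theta_j|-|\hat\theta_{j+p}|$, where
\[
\hat\theta=\arg\min_{\theta\in\R^{2p}}\ \tfrac12\|y^*-[X^*\ \tX^*]\theta\|_2^2+\lambda\|\theta\|_1 .
\]
The minimizer is almost surely unique because $A^*$ has a density. The next assumption is used only in this section, and constants here may depend on it.

\begin{assumption}\label{ass:power}
The coordinates of $(x,\tilde x,y)$ have uniformly bounded sub-Gaussian norms. The second-moment matrix of $(x,\tilde x)$ is at least $c_0I$ for a constant $c_0>0$. Moreover, $\E[y\mid x]=x^\top\theta_0$, where $\theta_0$ has support $S_0$, $s_0\ge2/q$, and $|\theta_{0,j}|\ge\mu$ for all $j\in S_0$.
\end{assumption}

\begin{theorem}[Power]\label{thm:power}
Fix $q$, let $p\to\infty$, and take $B=C\sqrt{\log(np)}$ with $C$ large. Suppose that Assumption~\ref{ass:power} holds and that
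\begin{equation}\label{eq:npower}
n\gg\frac{(1+\|\theta_0\|_1)\sqrt p}{\mu^2\epsilon}\;\log(np)\log^{3/2}(p/\delta).
\end{equation}
Take $r=\lceil\omega\log(p/\delta)/\mu^2\rceil$ and $\lambda=\omega^{-1/4}\mu$, where $\omega\to\infty$ sufficiently slowly. Then ${\rm Power}\to1$ in probability.
\end{theorem}

The proof is in Appendix~\ref{pf:power}.

\subsection{Examples}
Consider the design of \citet{tj}, with independent bounded features and $\|\theta_0\|_2=1$. Take $\mu=s_0^{-1/2}$, $\epsilon=1$ and $\delta=p^{-4}$.

\begin{example}
If $n=p$, the power tends to one for $2/q\le s_0\le p^{1/3}/\log^2p$. Example 1 of \citet{tj} has $n=p$, $s_0=o(p^{1/4})$ and $\epsilon=p^{3/4}\sqrt{\log p}$.
\end{example}

\begin{example}
If $s_0=p^{1/10}$, then $n=p^{0.65}\log^3p$ suffices, so there are far fewer records than features. If $s_0\asymp p$, then $n=p^2\log^3p$ suffices, compared with $p^3\log^6p$ in their Example 2.
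\end{example}

Their conditions also give a limiting distribution for a debiased estimator, which we do not study.

\section{Optimal Sample Size}\label{sec:opt}

\subsection{Statistical and Computational Limits}
\begin{assumption}\label{ass:range}
We have $2\le s\le d$, $d^{-1/2}\le\alpha\le\alpha_0$, $0<\epsilon\le1$ and $0<\delta\le\epsilon^2d^{-4}$, where $\alpha_0$ is a small absolute constant.
\end{assumption}

Define
\[
\nstat=\frac{\sqrt{ds\cdot\min\{d,\ s/\alpha^2\}}}{\alpha\epsilon},\qquad
\npoly=\frac{\sqrt{ds\cdot\min\{d,\ s^2/\alpha^2\}}}{\alpha\epsilon}.
\]
Call a mechanism \emph{admissible} if it is both $(\epsilon,\delta)$-differentially private and $(s,\alpha)$-faithful.

\begin{theorem}[Statistical limit]\label{thm:stat}
Under Assumption~\ref{ass:range}:
\begin{enumerate}
\item[(a)] There is an admissible mechanism with $n=\tO(\nstat)$.
\item[(b)] Every admissible mechanism has $n\ge c\,\nstat$.
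\end{enumerate}
\end{theorem}

\begin{theorem}[Computational limit]\label{thm:poly}
Under Assumption~\ref{ass:range}:
\begin{enumerate}
\item[(a)] There is a polynomial-time admissible mechanism with $n=\tO(\npoly)$. For $s\le\alpha\sqrt d$ it is Algorithm~\ref{alg}, with $M=A^{*\top}A^*$. Otherwise it is the usual JLT, with the ridge subtracted from the released Gram matrix.
\item[(b)] Assume Hypothesis~\ref{hyp:pc}. Let $d,s\to\infty$, with $1/\epsilon$ at most polynomial in $d$ and $\alpha\le d^{-b}$ for some fixed $b>0$. Then every polynomial-time admissible mechanism has $n\ge c\,\npoly/\log d$ for all large $d$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{pf:upper}. We derive the lower bounds next. They use faithfulness only for Gaussian data with $\frac12I\preceq\Sigma\preceq\frac32I$.

\subsection{The Linear Response of a Mechanism}\label{sec:response}
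Fix a block size $2\le N\le d$ and choose $m=\lfloor d/N\rfloor$ disjoint blocks of $N$ coordinates. Let $\mathcal E$ be the set of unordered pairs of distinct coordinates that share a block. Its size is $D=m\binom N2\ge dN/8$. Let $\mathcal V$ be the space of symmetric $d\times d$ matrices supported on these pairs. For $V\in\mathcal V$ put
\[
\Sigma(V)=I+\Pi(V),
\]
where $\Pi$ clips eigenvalues to $[-\frac12,\frac12]$. The map $\Pi$ acts on each block separately. It is the Frobenius projection onto a convex set, so it is $1$-Lipschitz.

Let $Z_N$ be a symmetric $N\times N$ matrix with zero diagonal and i.i.d.\ $\mcN(0,1)$ entries above the diagonal. By the standard bound on the norm of a random matrix \citep[Corollary 4.4.8]{vershynin}, there is an absolute constant $C_0\ge12$ such that
\begin{equation}\label{eq:norm}
\Prob\big(\|\sigma Z_N\|_2>\tfrac14\big)\le e^{-20N},\qquad\text{where }\sigma=\frac1{C_0\sqrt N}.
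\end{equation}
We choose $C_0$ so that this also holds for entries uniform on $[-1,1]$, and we set $\alpha_0=1/(12C_0)$.

Given a mechanism with output $M$, let $T_e$ be the entry $M_e$ clipped to $[-2,2]$, for $e\in\mathcal E$. Let $f_e(V)=\E T_e$ when the input rows are i.i.d.\ $\mcN(0,\Sigma(V))$. Let $Z\in\mathcal V$ have independent blocks distributed as $Z_N$. The \emph{linear response} of the mechanism is
\[
\beta_N=\frac1{\sigma D}\sum_{e\in\mathcal E}\E\big[Z_ef_e(\sigma Z)\big].
\]
It is the slope of the released entries on the true entries. Privacy forces this slope to be small.

\begin{proposition}\label{prop:private}
Under Assumption~\ref{ass:range}, if $s\le N\le d$, then every admissible mechanism has
\[
|\beta_N|\le C_1\,\frac{n\alpha\epsilon}{\sqrt{dsN}},
\]
where $C_1$ is an absolute constant.
\end{proposition}

For small blocks, accuracy forces the slope to be large.

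\begin{proposition}\label{prop:small}
Under Assumption~\ref{ass:range}, if $s\le N\le\min\{d,\ s/(12C_0\alpha)^2\}$, then every faithful mechanism has $\beta_N\ge\frac12$.
\end{proposition}

For much larger blocks, $\|\sigma Z\|_{(s)}$ is typically below $\alpha$, and a mechanism could ignore $Z$ altogether. To do so safely, however, it would have to know that no sparse spike is hidden in $Z$. The next proposition turns this observation into a reduction. It does not involve privacy.

\begin{proposition}\label{prop:clique}
There is an absolute constant $C_2$ with the following property. Suppose that Assumption~\ref{ass:range} holds, $k\to\infty$, and
\[
C_2\,\alpha\sqrt N\log N\le k\le\min\{s,\sqrt N\}.
\]
Then any faithful mechanism with $|\beta_N|\le\frac12$ yields a test between $\mathcal G(N)$ and $\mathcal G(N,k)$ whose error probabilities tend to zero. The test calls the mechanism $O(N^4\log N)$ times and uses additional time polynomial in $n$ and $d$.
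\end{proposition}

The three propositions are proved in Appendices~\ref{pf:response} and~\ref{pf:clique}.

\begin{proof}[Proof of Theorems~\ref{thm:stat}(b) and~\ref{thm:poly}(b)]
By Proposition~\ref{prop:private}, $|\beta_N|\ge\frac12$ implies
\begin{equation}\label{eq:lower}
n\ge\frac{\sqrt{dsN}}{2C_1\alpha\epsilon}.
\end{equation}
For Theorem~\ref{thm:stat}(b), take $N=\min\{d,\lfloor s/(12C_0\alpha)^2\rfloor\}\ge s$ and apply Proposition~\ref{prop:small}.

For Theorem~\ref{thm:poly}(b), take
\[
N=\min\Big\{d,\ \Big\lfloor\frac{s^2}{(2C_2\alpha\log d)^2}\Big\rfloor\Big\},\qquad k=\big\lceil C_2\alpha\sqrt N\log d\big\rceil .
\]
For large $d$ we have $N\ge\max\{s,d^b\}$ and $k\le\min\{s,N^{1/2-b/2}\}$. Also $k\ge\min\{C_2\log d,\ s/4\}\to\infty$. Suppose that \eqref{eq:lower} fails for infinitely many $d$. Along this subsequence $|\beta_N|<\frac12$, and both $n$ and $d$ are polynomial in $N$. Proposition~\ref{prop:clique} then contradicts Hypothesis~\ref{hyp:pc}. Hence \eqref{eq:lower} holds for all large $d$, and its right side is at least $c\,\npoly/\log d$.
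\end{proof}

\begin{remark}
Theorem~\ref{thm:stat}(b) extends to any data structure that answers all $s$-sparse quadratic queries to accuracy $\alpha/2$, since one can pass to a matrix consistent with its answers. That step need not be efficient, so Theorem~\ref{thm:poly}(b) is limited to releases that yield a matrix. It also uses the small failure probability in Definition~\ref{def:faithful}. If planted clique is hard for every $k=o(\sqrt N)$, the same proof covers all $\alpha=o(1/\log d)$ when $s\ge d^{\Omega(1)}$. We do not prove hardness for constant $\alpha$.
\end{remark}

\subsection{A Lower Bound for Selection}
One might hope that selection is much easier than preserving quadratic forms. It is easier when the regression is fixed in advance \citep{cfg,gucai}. If the analyst may choose it later, the factor $\sqrt d$ is needed even for regressions on a single feature, where the FDR is the type I error.

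\begin{theorem}\label{thm:select}
Let $\epsilon,\delta$ be as in Assumption~\ref{ass:range}, and let $d^{-1/2}\le\mu\le\alpha_0$. Consider an $(\epsilon,\delta)$-differentially private release in any format, and a test $\phi_{jk}\in\{0,1\}$ computed from it for each pair $j\ne k$. Suppose that, for all $\mcN(0,\Sigma)$ data with $\frac12I\preceq\Sigma\preceq\frac32I$ and $\Sigma_{jj}=\Sigma_{kk}=1$,
\[
\E\phi_{jk}\le\tfrac14\ \text{ if }\Sigma_{jk}=0,\qquad \E\phi_{jk}\ge\tfrac34\ \text{ if }\Sigma_{jk}=\mu .
\]
Then $n\ge c\sqrt d/(\mu^2\epsilon)$.
\end{theorem}

The proof is in Appendix~\ref{pf:select}. This is a testing analogue of the lower bounds for marginals of \citet{buv}. Algorithm~\ref{alg}, tuned for $s=2$ and $\alpha=\mu/3$, attains it up to logarithmic factors. The same dependence on the dimension, $\mu$ and $\epsilon$ appears in \eqref{eq:npower} when $\|\theta_0\|_1$ is bounded.

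\appendix

\section{Proof of Lemma~\ref{lem:stable}}\label{pf:stable}
We work in the space of symmetric matrices with the Frobenius inner product. The function $h_\tau$ is smooth and convex, with $h_\tau(E)\ge|E|_\infty$ and $h_\tau(0)=\tau\ell$. Its second derivative in a direction $H$ is $1/\tau$ times the variance of $\pm H_{jk}$ under a probability distribution on signed pairs. Hence
\begin{equation}\label{eq:hess}
\langle H,\nabla^2h_\tau(E)H\rangle\le|H|_\infty^2/\tau .
\end{equation}

The objective is strictly convex. It tends to infinity near singular matrices. It also does so as $|\Lambda|_\infty\to\infty$, because $\log\det\Lambda\le d\log|\Lambda|_\infty$. So there is a unique minimizer, characterized by
\begin{equation}\label{eq:foc}
\nabla h_\tau(\Lambda-G)=\kappa\Lambda^{-1}.
\end{equation}
By convexity and $G\succeq0$,
\[
\tau\ell=h_\tau(0)\ge h_\tau(\Lambda-G)+\kappa\langle\Lambda^{-1},G-\Lambda\rangle\ge|\Lambda-G|_\infty-\kappa d .
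\]
Since $\tau\ell+\kappa d=\eta$, this proves the first bound.

Now put $H=G'-G$ and $\Lambda_t=\Lambda(G+tH)$ for $t\in[0,1]$. The Hessian of the objective is positive definite, so $\Lambda_t$ is smooth by the implicit function theorem. Let $\mathcal H=\nabla^2h_\tau(\Lambda_t-G-tH)$. Differentiating \eqref{eq:foc} gives
\[
\kappa\Lambda_t^{-1}\dot\Lambda_t\Lambda_t^{-1}=\mathcal H(H-\dot\Lambda_t).
\]
Take the inner product with $\dot\Lambda_t$. Using $\langle\dot\Lambda_t-H/2,\mathcal H(\dot\Lambda_t-H/2)\rangle\ge0$ and then \eqref{eq:hess}, we get
\[
\kappa\|\Lambda_t^{-1/2}\dot\Lambda_t\Lambda_t^{-1/2}\|_F^2=\langle\dot\Lambda_t,\mathcal H(H-\dot\Lambda_t)\rangle\le\tfrac14\langle H,\mathcal HH\rangle\le\frac{|H|_\infty^2}{4\tau}.
\]
By \citet[Theorem 6.1.6]{bhatia}, $\dist$ is a metric and every smooth path of positive definite matrices satisfies
\begin{equation}\label{eq:path}
\dist(\Lambda_0,\Lambda_1)\le\int_0^1\|\Lambda_t^{-1/2}\dot\Lambda_t\Lambda_t^{-1/2}\|_F\,dt .
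\end{equation}
Therefore $\dist(\Lambda_0,\Lambda_1)\le|H|_\infty/(2\sqrt{\kappa\tau})=\sqrt{d\ell}\,|H|_\infty/\eta$. \qed

\section{Proofs of Lemma~\ref{lem:sample} and Theorem~\ref{thm:privacy}}\label{pf:privacy}
\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Put $x=\log(1/\delta)$ and $\gamma=\dist(\Lambda,\Lambda')\le1$. Let $e^{u_1},\dots,e^{u_d}$ be the eigenvalues of $\Lambda^{1/2}\Lambda'^{-1}\Lambda^{1/2}$, so that $\|u\|_2=\gamma$. Under the first law, the log-likelihood ratio is distributed as
\[
L=\sum_{i\le r}\sum_{j\le d}b_j(g_{ij}^2-1)+\frac r2\sum_{j\le d}(e^{u_j}-1-u_j),\qquad b_j=\frac{e^{u_j}-1}2,
\]
where the $g_{ij}$ are independent standard Gaussians. We have $|b_j|\le|u_j|$, and the deterministic term is at most $r\gamma^2/2$. For $|t|<\frac12$, we have $\log\E e^{t(g^2-1)}\le t^2/(1-2|t|)$. The Chernoff bound therefore gives, with probability at least $1-\delta$,
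\[
L\le2\gamma\sqrt{rx}+2\gamma x+\frac{r\gamma^2}2\le\frac{4\epsilon}5+\frac{\epsilon}{50}<\epsilon,
\]
where we used $1\le x\le r$. The claim follows by splitting $F$ according to whether $L\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Neighboring inputs have $|G-G'|_\infty\le2B^2/n$. By Lemma~\ref{lem:stable},
\[
\dist(\Lambda(G),\Lambda(G'))\le\frac{\epsilon}{6\sqrt{r\log(1/\delta)}},
\]
so Lemma~\ref{lem:sample} applies. Each knockoff row is generated from its own record. For neighboring $(X,y)$ we can thus couple the augmented matrices so that they differ in one row, and average the privacy inequality over the coupling.

For the running time, the absolute entries of $\nabla h_\tau$ sum to at most one. By \eqref{eq:foc} and Lemma~\ref{lem:stable}, the minimizer lies in $\{\kappa I\preceq\Lambda\preceq d(B^2+\eta)I\}$. On this set the objective is $(1/\tau+1/\kappa)$-smooth and $\kappa/(d(B^2+\eta))^2$-strongly convex. Its condition number is therefore polynomial in $d$ and $n$, and projected gradient descent from $\kappa I$ reaches exponentially small error in polynomial time. An error of $\epsilon/(60\sqrt{r\log(1/\delta)})$ in $\dist$ still permits the use of Lemma~\ref{lem:sample}. The iterates commute with permutations of the columns, so stopping early does not affect Theorem~\ref{thm:fdr}. It changes only constants in the accuracy bounds.
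\end{proof}

\section{Proof of Theorem~\ref{thm:fdr}}\label{pf:fdr}
Let $P$ be a permutation matrix. Uniqueness of the minimizer gives $\Lambda(P^\top GP)=P^\top\Lambda(G)P$. Since $RP^\top$ has the law of $R$, the output on $AP$ has the law of $A^*P$.

Suppose that $P$ swaps a set of null features with their knockoffs. Then $AP$ has the law of $A$ \citep[Lemma 3.2]{cfjl}, so $A^*P$ has the law of $A^*$. By the flip-sign property, negating any set of null coordinates preserves the law of $W$. Thus the nonzero null signs are independent fair coins given $|W|$ and the non-null signs. Under this condition the filter \eqref{eq:filter} has ${\rm FDR}\le q$ \citep[Theorem 3.4]{cfjl}. \qed

\section{Proof of Theorem~\ref{thm:rip}}\label{pf:rip}
We use the standard covariance bound \citep[Section 4.6]{vershynin}. For $r$ i.i.d.\ vectors in $\R^s$ with bounded sub-Gaussian norm, and $s+t\le r$, the empirical second-moment matrix is within
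\begin{equation}\label{eq:cov}
C\sqrt{(s+t)/r}
\end{equation}
of its mean in operator norm, with probability at least $1-2e^{-t}$.

Fix $\Lambda\succ0$. For each of the at most $d^s$ supports, apply this bound to the rows of $R$ projected on the $s$-dimensional space of vectors $\Lambda^{1/2}v$. Take $t=Cs\log d$. With probability at least $1-d^{-4}$,
\begin{equation}\label{eq:embed}
\big|\|R\Lambda^{1/2}v\|_2^2-v^\top\Lambda v\big|\le\alpha\,v^\top\Lambda v\quad\text{for all $s$-sparse }v .
\end{equation}
For $\Lambda=\Lambda(G)$, Lemma~\ref{lem:stable} gives $|v^\top(\Lambda-G)v|\le\eta\|v\|_1^2$. Combining the two bounds proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:power}}\label{pf:power}
All random bounds in this proof hold with probability tending to one. Let $\Sigma$ be the second-moment matrix of $(x,\tilde x,y)$. Put $\bar\theta=(\theta_0,0)\in\R^{2p}$ and $u=(-\bar\theta,1)$. Since $c_0\|\theta_0\|_2^2\le\E y^2\le C$, we have
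\[
s_0\mu\le\|u\|_1\le C\sqrt{s_0},\qquad s_0\mu^2\le C .
\]
No entry is clipped, and Bernstein's inequality gives $|G-\Sigma|_\infty\le C\sqrt{\log p/n}$. So $\Lambda=\Lambda(G)$ satisfies
\[
|\Lambda-\Sigma|_\infty\le\bar\eta:=\eta+C\sqrt{\log p/n}.
\]
Choose $\omega$ no larger than the ratio of the two sides of \eqref{eq:npower}. The definition of $\eta$ and the bound $\|u\|_1\le C\sqrt p$ give
\[
\bar\eta\|u\|_1+\sqrt{\log p/r}\le C\mu/\sqrt\omega=o(\lambda).
\]
It follows that $s_0\bar\eta\to0$ and $s_0\log p/r\to0$. Also $\max_j\Lambda_{jj}\le C$ and $u^\top\Lambda u\le\E y^2+\bar\eta\|u\|_1^2\le C$.

\emph{The score.} Write $F=[X^*\ \tX^*]$. Since $\E[y\mid x,\tilde x]=x^\top\theta_0$, we have $(\Sigma u)_j=0$ for $j\le2p$, and so $|(\Lambda u)_j|\le\bar\eta\|u\|_1$. Given the data, coordinate $j$ of $F^\top(y^*-F\bar\theta)$ is an average of $r$ independent products of two Gaussians. These Gaussians have variances $\Lambda_{jj}$ and $u^\top\Lambda u$, and covariance $(\Lambda u)_j$. By Bernstein's inequality,
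\[
\|F^\top(y^*-F\bar\theta)\|_\infty\le\bar\eta\|u\|_1+C\sqrt{\log p/r}\le\lambda/2 .
\]

\emph{Estimation error.} Let $\Gamma$ be the leading $2p\times2p$ block of $\Lambda$. By \citet[Theorem 1]{rwy}, with probability at least $1-Ce^{-cr}$, all $v$ satisfy
\[
\|Fv\|_2\ge\tfrac14\|\Gamma^{1/2}v\|_2-9\sqrt{\max_j\Gamma_{jj}\cdot\log(2p)/r}\;\|v\|_1 .
\]
If $\|v\|_1\le4\sqrt{s_0}\|v\|_2$, then $v^\top\Gamma v\ge(c_0-16s_0\bar\eta)\|v\|_2^2$, and hence $\|Fv\|_2^2\ge c\|v\|_2^2$. For $v=\hat\theta-\bar\theta$, optimality of $\hat\theta$ and the score bound give
\[
\|Fv\|_2^2\le\lambda\big(3\|v_{S_0}\|_1-\|v_{S_0^c}\|_1\big).
\]
So $\|v\|_1\le4\sqrt{s_0}\|v\|_2$, and therefore $\|v\|_2^2\le Cs_0\lambda^2=o(s_0\mu^2)$.

\emph{The threshold.} Call $j\le p$ bad if $|v_j|+|v_{j+p}|\ge\mu/2$. The number of bad indices is $b\le8\|v\|_2^2/\mu^2=o(s_0)$. Every other non-null index has $W_j>\mu/2$, and every other null index has $|W_j|<\mu/2$. Let $t$ be the smallest $|W_j|$ that is at least $\mu/2$. The ratio in \eqref{eq:filter} at $t$ is at most $(1+b)/(s_0-b)\le q/2+o(1)$. Thus $\hat t\le t$, and ${\rm Power}\ge1-b/s_0\to1$. \qed

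\section{Proofs of Theorems~\ref{thm:stat}(a) and~\ref{thm:poly}(a)}\label{pf:upper}
Assumption~\ref{ass:range} implies $\npoly\ge\nstat\ge s/\alpha^2$. We may therefore assume that $n\ge Cs\log^3d/\alpha^2$.

\subsection{Polynomial time}
Take $B=C\sqrt{\log(nd)}$ and $r=\lceil Cs\log(d/\delta)/\alpha^2\rceil$. Outside an event of probability $3d^{-4}$, three things hold: no entry is clipped; $\|G-\Sigma\|_{(s)}\le\alpha/4$, by \eqref{eq:cov} and a union bound; and \eqref{eq:embed} holds with $\alpha/16$ in place of $\alpha$. In particular $\|G\|_{(s)}\le4$.

For Algorithm~\ref{alg} we obtain $\|A^{*\top}A^*-\Sigma\|_{(s)}\le\alpha/2+2\eta s$. This is at most $\alpha$ for some $n=\tO(s\sqrt{rd}/(\alpha\epsilon))=\tO(s^{3/2}\sqrt d/(\alpha^2\epsilon))$.

For the usual JLT, use $\Lambda=G+I$ instead and output $M=A^{*\top}A^*-I$. Its error is at most $5\alpha/16+\alpha/4<\alpha$. For neighboring inputs, \eqref{eq:path} applied to the straight segment gives $\dist(G+I,G'+I)\le\|G-G'\|_F\le2dB^2/n$. Lemma~\ref{lem:sample} then gives privacy for some $n=\tO(d\sqrt r/\epsilon)=\tO(d\sqrt s/(\alpha\epsilon))$. \qed

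\subsection{Unlimited computation}
It remains to attain $n=\tO(s\sqrt d/(\alpha^2\epsilon))$. We use the iterative method of \citet{gru}.

Let $\mathcal U$ be a union of $\frac14$-nets of the unit spheres on all supports of size $s$, with $|\mathcal U|\le(9d)^s$. Then $\|E\|_{(s)}\le2\max_{v\in\mathcal U}|v^\top Ev|$ for symmetric $E$. Let $L=C\log d$ and
\[
q_v=\frac1n\sum_{i\le n}\min\{\langle a_i,v\rangle^2,L\},
\]
where the $a_i$ are the input rows. The truncation bias is at most $8e^{-L/4}\le\alpha/32$. By Hoeffding's inequality, with probability at least $1-d^{-3}$, every $v\in\mathcal U$ has $|q_v-v^\top\Sigma v|\le\alpha/16$.

Set $M_1=0$, $h=\alpha/4$ and $K=\lceil144d/\alpha^2\rceil$. In round $t\le K$, choose $(v,\xi)\in\mathcal U\times\{\pm1\}$ by the exponential mechanism, with score $\xi(q_v-v^\top M_tv)$ and privacy parameter $\epsilon_0=\epsilon/\sqrt{8K\log(1/\delta)}$. Put $H_t=\xi vv^\top$ and $M_{t+1}=M_t+hH_t$. Output $M=K^{-1}\sum_{t\le K}M_t$.

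The score has sensitivity $L/n$, and advanced composition gives $(\epsilon,\delta)$-privacy \citep[Theorem 3.20]{dr}. With probability at least $1-d^{-3}$, every chosen score is within $CLs\log d/(n\epsilon_0)$ of the maximum \citep[Corollary 3.12]{dr}. This is at most $\alpha/8$ for some $n=\tO(s\sqrt d/(\alpha^2\epsilon))$. On these events,
\[
\tfrac12\|\Sigma-M_t\|_{(s)}\le\langle H_t,\Sigma-M_t\rangle+\frac\alpha4
=\frac{\|\Sigma-M_t\|_F^2-\|\Sigma-M_{t+1}\|_F^2}{2h}+\frac h2+\frac\alpha4 .
\]
Average over $t$ and use $\|\Sigma\|_F^2\le9d$. This gives $\frac12\|\Sigma-M\|_{(s)}\le9d/(2hK)+3\alpha/8\le\alpha/2$. \qed

\section{Proofs of Propositions~\ref{prop:private} and~\ref{prop:small}}\label{pf:response}
The following lemma is a fingerprinting bound \citep{buv} in the score form of \citet{cwz}. For related arguments on covariance matrices see \citet{narayanan}, and for block-diagonal priors see \citet{kpst}.

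\begin{lemma}\label{lem:score}
Let $T\in[-2,2]^{\mathcal E}$ be the output of an $(\epsilon,\delta)$-differentially private mechanism, where $\epsilon\le1$ and $\delta\le\epsilon^2d^{-4}$. Let $f(V)=\E_VT$, where $\E_V$ refers to $n$ i.i.d.\ rows from $\mcN(0,\Sigma(V))$. Then $f$ is Lipschitz. For almost every $V\in\mathcal V$ and every $z\in[-2,2]^{\mathcal E}$,
\[
\sum_{e\in\mathcal E}|\partial_ef_e(V)|\le Cn\epsilon\Big(\sqrt{\E_V\|T-z\|_2^2}+\frac{\sqrt D}d\Big).
\]
\end{lemma}

\begin{proof}
As a function of the covariance $\Sigma$, the mean of $T$ is smooth. Its derivative in a direction $H$ is
\[
\sum_{i\le n}\E\big[(T-z)\langle H,Q_i\rangle\big],\qquad Q_i=\tfrac12\big(\Sigma^{-1}a_ia_i^\top\Sigma^{-1}-\Sigma^{-1}\big),
\]
where we used $\E Q_i=0$ to subtract $z$. This derivative is bounded on $\frac12I\preceq\Sigma\preceq\frac32I$, so $f$ is Lipschitz.

Fix a point $V$ at which the restriction of $\Pi$ to $\mathcal V$ has a derivative $\mathcal J$. Almost every point has this property, and $\mathcal J$ is a contraction. For $t\in\R^{\mathcal E}$, let $H(t)$ be the image under $\mathcal J$ of the matrix in $\mathcal V$ with entries $\operatorname{sign}(\partial_ef_e(V))\,(t_e-z_e)$. Then $\|H(t)\|_F^2\le2\|t-z\|_2^2$. By the chain rule,
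\[
\sum_e|\partial_ef_e(V)|=\sum_{i\le n}\E\langle H(T),Q_i\rangle .
\]

Fix $i$, and let $T'$ be the output after $a_i$ is replaced by an independent copy. Put $U=\langle H(T),Q_i\rangle$ and $U'=\langle H(T'),Q_i\rangle$. For fixed $H$, the variance of $\langle H,Q_i\rangle$ is $\frac12\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F^2\le2\|H\|_F^2$. Since $T'$ is independent of $Q_i$ and has the law of $T$,
\[
\E U'=0,\qquad \E|U'|\le2\sqrt{\E\|T-z\|_2^2}.
\]
Moreover, $\E U^2+\E U'^2\le CD\,\E\|Q_i\|_F^2\le CDd^2$.

Apply privacy conditionally on all the rows and the copy. For $t>0$ this gives
\[
\Prob(U>t)\le e^\epsilon\Prob(U'>t)+\delta,\qquad \Prob(U<-t)\ge e^{-\epsilon}\Prob(U'<-t)-\delta .
\]
Integrate over $t\in[0,L]$, and bound the remaining tails by second moments. We obtain
\[
\E U\le2\epsilon\,\E|U'|+2\delta L+CDd^2/L .
\]
With $L=d\sqrt{D/\delta}$, the last two terms are at most $Cd\sqrt{\delta D}\le C\epsilon\sqrt D/d$. Summing over $i$ completes the proof.
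\end{proof}

We also need a consequence of faithfulness. Let $N\ge s$, let $T$ be the clipped output from Section~\ref{sec:response}, and put $z_e(V)=\Sigma(V)_e\in[-\frac12,\frac12]$. If $\|M-\Sigma(V)\|_{(s)}\le\alpha$, each $s\times s$ principal submatrix of the error has squared Frobenius norm at most $s\alpha^2$. Its off-diagonal entries then have mean square at most $\alpha^2/(s-1)$. Average over the subsets of size $s$ in each block, and note that clipping does not increase the error. Since $d^{-2}\le\alpha^2/s$, we obtain
\begin{equation}\label{eq:mse}
\E_V\|T-z(V)\|_2^2\le\frac{2D\alpha^2}s+\frac{(5/2)^2D}{d^2}\le\frac{9D\alpha^2}s\qquad\text{for every }V .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:private}]
Gaussian integration by parts gives $\beta_N=D^{-1}\sum_e\E(\partial_ef_e)(\sigma Z)$. By Lemma~\ref{lem:score}, \eqref{eq:mse} and $1/d\le\alpha/\sqrt s$, we get $|\beta_N|\le Cn\epsilon\alpha/\sqrt{sD}$. Finally, $D\ge dN/8$.
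\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Draw $Z$, then draw the data from $\mcN(0,\Sigma(\sigma Z))$, and put $z=z(\sigma Z)$. Then
\[
\sigma D\beta_N=\sigma D+\E\sum_eZ_e(z_e-\sigma Z_e)+\E\sum_eZ_e(T_e-z_e).
\]
A block contributes to the first sum only if its eigenvalues are clipped. We have $\|\Pi(V)-V\|_F\le\|V\|_F$ on each block. By Cauchy--Schwarz and \eqref{eq:norm}, a block therefore contributes at most $\sqrt3\,\sigma\binom N2e^{-10N}$ in absolute value. The first sum is thus at most $\sigma D/4$ in absolute value. By Cauchy--Schwarz and \eqref{eq:mse}, the second is at most $3D\alpha/\sqrt s\le\sigma D/4$ in absolute value. Hence $\beta_N\ge\frac12$.
\end{proof}

\section{Proof of Proposition~\ref{prop:clique}}\label{pf:clique}
We build from the mechanism a map $\Psi$ on matrices with two properties. On a Gaussian matrix $Y$, it returns almost exactly $\beta_NY$. On a matrix with a planted clique, it preserves the quadratic form of the clique. When $|\beta_N|\le\frac12$, these two outcomes are easy to tell apart.

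The idea of using a noise operator to suppress the high-degree part of an arbitrary algorithm comes from \citet{nr}, who studied the best advantage of a planted clique test. Here we combine several noise levels so as to isolate degree one.

\subsection{A symmetric map}
Let $Y$ be a symmetric $N\times N$ matrix with zero diagonal. Consider the following experiment.
\begin{enumerate}
\item Draw a uniform signed permutation matrix $O$ and a uniform block index $i\le m$.
\item Form $V\in\mathcal V$ with block $i$ equal to $\sigma OYO^\top$. Let the other blocks be independent copies of $\sigma Z_N$.
\item Run the mechanism on $n$ rows drawn from $\mcN(0,\Sigma(V))$. Let $T^{(i)}$ be block $i$ of the clipped output, with its diagonal set to zero.
\item Return $\sigma^{-1}O^\top T^{(i)}O$.
\end{enumerate}
The returned matrix has Frobenius norm at most $2N/\sigma=2C_0N^{3/2}$. Let $\Phi(Y)$ be its expectation.

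We claim that the degree-one term in the Hermite expansion of $\Phi$ is $\beta_NY$. For every signed permutation $O$ we have $\Phi(OYO^\top)=O\Phi(Y)O^\top$. Let $Y$ have the law of $Z_N$. If $e\ne e'$ are two pairs, some vertex lies in $e'$ but not in $e$. Changing the sign of this vertex negates $Y_{e'}$ and preserves $\Phi_e(Y)$, so $\E[\Phi_e(Y)Y_{e'}]=0$. By permutation symmetry, $\E[\Phi_e(Y)Y_e]$ does not depend on $e$. Its average over $e$ is $\beta_N$, because $V$ has the law of $\sigma Z$ and is independent of $i$. This proves the claim.

Next, suppose that $\|\sigma Y\|_2\le\frac12$, and let $v$ be an $s$-sparse unit vector. Block $i$ of $\Sigma(V)$ is then $I+\sigma OYO^\top$. When the mechanism succeeds, no entry of $T^{(i)}$ is clipped. The error in direction $Ov$ is then at most $\alpha$, and removing the diagonal adds at most $\alpha$. When it fails, the error is at most $\frac52\|v\|_1^2\le\frac52s$. Since $sd^{-2}\le\alpha$,
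\begin{equation}\label{eq:keep}
|v^\top(\Phi(Y)-Y)v|\le5\alpha/\sigma=5C_0\alpha\sqrt N .
\end{equation}

\subsection{Isolating the linear term}
Let $J=\lceil2\log_2N\rceil$ and $t_l=(2l-1)\pi/(2J)$ for $1\le l\le2J$. The interpolation formula of \citet{riesz} states that every trigonometric polynomial $g$ of degree at most $J$ satisfies
\[
g'(0)=\sum_{l=1}^{2J}\frac{(-1)^{l+1}}{4J\sin^2(t_l/2)}\,g(t_l).
\]
Put $\rho_l=\frac12\sin t_l$ and $w_l=(-1)^{l+1}/(2J\sin^2(t_l/2))$. Applying the formula to $\sin(Jt)$ and to $(\frac12\sin t)^h$ gives
\begin{equation}\label{eq:weights}
\sum_l|w_l|=2J,\qquad \sum_lw_l\rho_l^h=\mathbf 1\{h=1\}\quad(0\le h\le J).
\end{equation}
Define
\[
P_\rho\Phi(Y)=\E\,\Phi\big(\rho Y+\sqrt{1-\rho^2}\,Z_N\big),\qquad \Psi=\sum_{l=1}^{2J}w_lP_{\rho_l}\Phi .
\]
The Ornstein--Uhlenbeck operator $P_\rho$ multiplies the Hermite term of degree $h$ by $\rho^h$. By \eqref{eq:weights}, $\Psi$ keeps the linear term of $\Phi$ and removes all other terms of degree at most $J$. Since $|\rho_l|\le\frac12$, each higher term is multiplied by at most $2J2^{-J}$ in absolute value. Orthogonality gives
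\begin{equation}\label{eq:null}
\E\|\Psi(Z_N)-\beta_NZ_N\|_F^2\le(2J2^{-J})^2\cdot4C_0^2N^3\le CJ^2/N .
\end{equation}

Now let $\|\sigma Y\|_2\le\frac12$ and $|\rho|\le\frac12$, and put $Y'=\rho Y+\sqrt{1-\rho^2}Z_N$. By \eqref{eq:norm}, the bound \eqref{eq:keep} applies to $Y'$ except with probability $e^{-20N}$. We have $\E\|\Phi(Y')-Y'\|_2^2\le CN^3$, so the exceptional event contributes at most $CN^{3/2}e^{-10N}$ to the expected error. Hence, for large $N$ and every $s$-sparse unit $v$,
\[
|v^\top P_\rho\Phi(Y)v-\rho\,v^\top Yv|\le5C_0\alpha\sqrt N+1/N .
\]
Sum with the weights $w_l$ and use \eqref{eq:weights}. If $C_2$ is large enough, then for large $N$,
\begin{equation}\label{eq:planted}
|v^\top\Psi(Y)v-v^\top Yv|\le2J\big(5C_0\alpha\sqrt N+1/N\big)\le k/8 .
\end{equation}

\subsection{The test}
Given a graph, draw independent standard Gaussians $g_e$, one for each pair of vertices. Set $Y_e=|g_e|$ if $e$ is an edge and $Y_e=-|g_e|$ otherwise. Estimate each $P_{\rho_l}\Phi(Y)$ by averaging $N^4$ independent runs of the experiment, each with a fresh $Z_N$. The resulting estimate $\widehat\Psi$ satisfies, for every $Y$,
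\begin{equation}\label{eq:mc}
\E\big[\|\widehat\Psi-\Psi(Y)\|_F^2\,\big|\,Y\big]\le(2J)^2\cdot4C_0^2N^3/N^4\to0 .
\end{equation}
Report a clique if and only if
\[
\min_{|t|\le1/2}\|\widehat\Psi-tY\|_F>1 .
\]
The test makes $2JN^4$ calls to the mechanism and does not need to know $\beta_N$.

Under $\mathcal G(N)$, the matrix $Y$ has the law of $Z_N$. Taking $t=\beta_N$ and using \eqref{eq:null} and \eqref{eq:mc}, we see that the statistic tends to zero in probability.

Under $\mathcal G(N,k)$, let $v$ be the indicator vector of the clique divided by $\sqrt k$. This is an $s$-sparse unit vector. By the law of large numbers, $v^\top Yv/k\to\sqrt{2/\pi}$ in probability. Also, with probability tending to one, planting the clique changes $Y$ by at most $3k\le3\sqrt N$ in Frobenius norm. Together with \eqref{eq:norm}, this shows that with probability tending to one,
\[
v^\top Yv\ge k/2,\qquad \|\sigma Y\|_2\le\tfrac14+3/C_0\le\tfrac12 .
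\]
By \eqref{eq:planted}, every $|t|\le\frac12$ then satisfies
\[
\|\Psi(Y)-tY\|_F\ge v^\top(\Psi(Y)-tY)v\ge\tfrac12v^\top Yv-k/8\ge k/8 .
\]
Since $k\to\infty$, \eqref{eq:mc} shows that the test reports a clique with probability tending to one. \qed

\section{Proof of Theorem~\ref{thm:select}}\label{pf:select}
Use the construction of Section~\ref{sec:response} with $N=\lfloor(C_0\mu)^{-2}\rfloor$. Then $2\le N\le d$ and $\mu\le\sigma$. Let $T_e=\phi_e$, and let the entries of $V\in\mathcal V$ be independent and uniform on $[-\mu,\mu]$. Lemma~\ref{lem:score} with $z=0$ gives
\[
\sum_{e\in\mathcal E}\E|\partial_ef_e(V)|\le Cn\epsilon\sqrt D .
\]

Fix $e$ and condition on all the other entries. By \eqref{eq:norm} and $\mu\le\frac18$, with probability at least $\frac12$ the block containing $e$ has norm at most $\frac12$ for every value of $V_e\in[-\mu,\mu]$. This block of $\Sigma(V)$ then has unit diagonal, and $\Sigma(V)_e=V_e$. By assumption, $f_e$ rises by at least $\frac12$ as $V_e$ moves from $0$ to $\mu$. Since $V_e$ has density $1/(2\mu)$, we get $\E|\partial_ef_e(V)|\ge1/(8\mu)$.

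Summing over $e$ gives $n\ge c\sqrt D/(\mu\epsilon)$. The theorem follows because $D\ge dN/8\ge cd/\mu^2$. \qed

\end{document}
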